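# What Attack Schedules Can Make a Wide DNN Learn: A Holonomy Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

In the neural tangent kernel (NTK) model of adversarial training (AT) due to Fu and Wang, each training example is attacked at its own time-dependent rate. We determine which predictors such *attack schedules* can produce. Suppose the labels come from a sign-changing target $f^*$ in the kernel's Hilbert space, and the inputs fill a connected region of dimension at least two. Then the limiting reachable set consists exactly of the functions $f$ that satisfy $\|f-f^*\|\le\|f^*\|$ and agree with $f^*$ somewhere. This holds at every depth, for ReLU and for smooth activations such as softplus. It follows from a stronger result: schedules approximate every linear contraction on the errors that vanish at two given points. One wrong label removes the norm constraint. Among linear predictors, a sample size proportional to the dimension suffices to approximate any point of the ball. The regularization matrix previously thought to determine the trained network can take any sufficiently large value without changing what is reachable.

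## 1 Introduction

Adversarial training fits a deep neural network (DNN) to perturbed examples (Madry et al., 2018). It is usually stopped early, because robustness deteriorates in long runs (Rice et al., 2020). To study this, Fu and Wang (2024) model the attack on the $i$-th example as a gradient flow with a rate $\eta_i(t)$ that varies during training. For wide networks and squared loss, they state a closed form in which the rates enter only through a diagonal *regularization matrix* $\Xi(t)$. Their algorithm Adv-NTK optimizes this matrix directly.

In this model every schedule eventually leads to the interpolant of standard training. Any benefit or harm of AT must therefore come from the predictors visited on the way. This raises the question: *with the data and labels fixed, which predictors can be reached by choosing only the attack schedule?*

One might expect very few. At infinite width the attack only reweights clean examples. When the labels come from a target $f^*$, every reweighting decreases the distance to $f^*$, and constant schedules stay in the ball whose diameter joins $0$ to $f^*$. We show that time-dependent schedules fill the ball of twice that radius, centered at $f^*$, subject to one sign condition.

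The difficulty is that training is dissipative. Any error norm lost while steering is lost for good, and the only available update directions are kernel features of data points. We steer without loss by fitting two examples exactly and moving these two *anchors* slowly through the data. When the anchors return to their starting positions, the error has been rotated. We prove that these rotations, the holonomy of the motion, approximate every orthogonal map. The ReLU kernel needs a separate argument because its feature map has no derivative. There we use the roughness itself to supply an auxiliary direction through which other directions can be rotated.

We make three contributions. (1) We prove that attack schedules are universal for contractions, and we identify the reachable set exactly. (2) We show that $\Xi(T)$ does not determine the trained network, and that Adv-NTK misses much of what AT can reach. (3) We show that one wrong label makes the reachable set unbounded, and we give a sample bound linear in the dimension for linear predictors.

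## 2 Related Works

**AT in the kernel regime.** Gao et al. (2019) prove convergence of AT for overparameterized networks. Zhang and Li (2023) study regularized adversarial kernel regression, and Hou (2026) studies the adversarial risk of early-stopped and interpolating NTK estimators. The dynamics we analyze are those of Fu and Wang (2024). These works do not determine the set reachable by varying the attack.

**Reweighting and data order.** Zhai et al. (2023) show that a dynamically reweighted linear model that fits the data converges to the usual interpolant, and they extend this to wide networks. Their result concerns the endpoint of training, while ours concerns the states before it. Shumailov et al. (2021) show experimentally that reordering clean data can poison a model. Rukhovich et al. (2025) and Sweeney (2026) use Lie brackets to predict the local effect of exchanging training stages.

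Closest to us, Evron et al. (2022) write sequential linear regression as a product of projections. They note that the distance to the target decreases, and they design slowly rotating tasks that almost preserve it. We prove a converse to their inequality in which the features are prescribed by the NTK.

**Products of projections.** Dragging a vector by closely spaced projections is a form of the quantum Zeno effect (Aharonov and Vardi, 1980), and its limit is the transport of Kato (1950). Using holonomy for control is the idea of holonomic quantum computation (Zanardi and Rasetti, 1999). We borrow both ideas. Oikhberg (1999) studies products of arbitrary orthogonal projections. Our projections form a finite-dimensional family acting on an infinite-dimensional space, and the new step is to compute their holonomy.

## 3 Preliminaries

**Notations.** In a Hilbert space, put $(a\otimes b)v=\langle b,v\rangle a$ and $a\wedge b=a\otimes b-b\otimes a$. Let $\Omega$ be a nonempty connected open subset of the unit sphere $\mathbb S^m$, with $m\ge2$, and let $\mathcal X$ be its closure. A training set $\{(x_i,y_i)\}_{i=1}^M$ has distinct inputs in $\mathcal X$ and real labels. It is *$h$-dense* if every point of $\mathcal X$ is within distance $h$ of an input. Independent samples from a distribution with support $\mathcal X$ are almost surely $h$-dense for large $M$.

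**Kernels.** We feed $x$ to a multilayer perceptron as $\sqrt d\,(x,0,\dots,0)\in\mathbb R^d$. In the infinite-width limit of Fu and Wang, the NTK has the form $\Theta(x,x')=\kappa(x\cdot x')$. Their adversarial regularization kernel, which is the Gram kernel of input gradients, has a constant diagonal $\sigma>0$. We rescale time so that $\kappa(1)=1$.

Let $H$ be the reproducing kernel Hilbert space (RKHS) of $\Theta$ on $\mathcal X$, with norm $\|\cdot\|$. Write
$$\Phi_x=\Theta(\cdot,x),\qquad Q_x=\Phi_x\otimes\Phi_x,\qquad P_x=I-Q_x .$$

**Attack schedules.** A *schedule* is a family of smooth rates $\eta_i:[0,T]\to[0,\infty)$. In the linearized model with squared loss, an attack of duration $S$ multiplies the $i$-th residual by $\omega_i(t)=\exp(\sigma S\eta_i(t))$. The network output, averaged over initialization, therefore obeys
$$\partial_tf_t=-\sum_{i=1}^M\omega_i(t)\,(f_t(x_i)-y_i)\,\Phi_{x_i},\qquad f_0=0. \tag{1}$$
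Theorem 2 of Fu and Wang connects this model to wide networks under their assumptions, which include a smooth activation. All our results are statements about Eq. (1).

If $y_i=f^*(x_i)$ with $f^*\in H$, then the error $e_t=f_t-f^*$ equals $\mathcal U(t)e_0$. Here the *propagator* $\mathcal U$ solves
$$\partial_t\,\mathcal U=-\sum_i\omega_i(t)Q_{x_i}\,\mathcal U,\qquad\mathcal U(0)=I. \tag{2}$$

**Adv-NTK.** The regularization matrix is $\Xi(t)=\mathrm{Diag}(\int_0^t\omega_i)$. For $\varpi\in\mathbb R^M$, the Adv-NTK predictor is
$$f_\varpi=\Theta(\cdot,\mathbf x)\Theta(\mathbf x,\mathbf x)^{-1}\big(I-e^{-\Theta(\mathbf x,\mathbf x)\mathrm{Diag}(\varpi)}\big)\mathbf y=f^*-e^{-\sum_i\varpi_iQ_{x_i}}f^*. \tag{3}$$
The second equality follows by expanding the exponentials. Corollary 1 of Fu and Wang asserts that $f_t=f_\varpi$ when $\mathrm{Diag}(\varpi)=\Xi(t)$.

## 4 The Reachable Set of Wide DNNs

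We make two assumptions on the kernel.

**Assumption 1.** $\kappa(\rho)=\sum_{k\ge0}\kappa_k\rho^k$ with every $\kappa_k>0$, and $\kappa>0$ on $[-1,1]$.

**Assumption 2.** One of the following holds.

- *Smooth case:* $\sum_kk\kappa_k<\infty$.
- *Cusp case:* $g(\theta)=\kappa(\cos\theta)$ is in $C^2[0,\pi]$, and $g'(0)<0$.

Appendix A.1 verifies these at every depth for ReLU, softplus, sigmoid and Gaussian-CDF networks with positive weight and bias variances. Assumption 1 implies that $H$ contains all polynomials.

### 4.1 Schedules Implement All Contractions

For a two-point set $Z\subset\Omega$, let $H_Z=\{v\in H:v|_Z=0\}$. Let $\Pi_Z$ be the orthogonal projection onto $H_Z$.

**Theorem 1 (Universality of schedules).** *Suppose Assumptions 1 and 2 hold. Let $Z,Z'\subset\Omega$ be two-point sets, and let $A:H_Z\to H_{Z'}$ be linear with $\|A\|\le1$. For any $v_1,\dots,v_k\in H$ and $\epsilon>0$, there is $h>0$ such that every $h$-dense training set admits a schedule with*
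$$\|\mathcal U(T)v_j-A\Pi_Zv_j\|\le\epsilon,\qquad j=1,\dots,k.$$

Appendix B contains the proof. Every propagator is a contraction, so the condition $\|A\|\le1$ is necessary. Since one schedule handles several vectors at once, the theorem also applies to networks with several outputs.

### 4.2 Correct Labels

For $f^*\in H$, define
$$\mathcal R(f^*)=\{f\in H:\ \|f-f^*\|\le\|f^*\|,\ \ f(z)=f^*(z)\text{ for some }z\in\mathcal X\}.$$
This set is closed.

**Theorem 2 (Exact reachable set).** *Suppose Assumptions 1 and 2 hold, $f^*\in H$ takes both signs, and $y_i=f^*(x_i)$.*

1. *For every training set and schedule, $f_t\in\mathcal R(f^*)$ and $\|f_t-f^*\|$ is nonincreasing.*
2. *Let $g_1,\dots,g_k\in\mathcal R(f^*)$ have nonincreasing distances to $f^*$, and let $\epsilon>0$. There are $h,\xi_0>0$ with the following property. For every $h$-dense training set and all $\xi_1,\dots,\xi_M\ge\xi_0$, there are a schedule and times $t_1<\dots<t_k=T$ such that*
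$$\max_j\|f_{t_j}-g_j\|\le\epsilon\qquad\text{and}\qquad\Xi(T)=\mathrm{Diag}(\xi_1,\dots,\xi_M).$$

See Appendix C.1 for the proof.

**Remark 1.** The construction trains on one example at a time. Hence $\mathcal R(f^*)$ is also the limiting reachable set of single-example kernel SGD with a fixed step size in $(0,1]$, when an adversary chooses the order and may repeat examples.

### 4.3 One Wrong Label

The norm constraint comes from the fact that all examples pull toward the same function. One exception removes it, however small the label error is.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold. Fix $f^*\in H$ and an example $(x_0,y_0)$ with $y_0\ne f^*(x_0)$. Let $g\in H$ agree with $f^*$ at some point of $\mathcal X$, and let $\epsilon>0$. There is $h>0$ such that every training set containing $(x_0,y_0)$ and an $h$-dense set of examples labeled by $f^*$ admits a schedule with $\|f_T-g\|\le\epsilon$.*

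Appendix C.2 proves this.

**Remark 2.** For the Gaussian-CDF activation, $H$ is the RKHS on the whole sphere (Appendix A.1), so the other inputs may lie anywhere. Consider labels $\pm1$, with positive examples filling $\Omega$. Take $f^*=1$, and let any fixed negative example serve as $(x_0,y_0)$. By polynomial approximation, schedules then uniformly approximate every continuous function on the sphere that equals $1$ somewhere in $\Omega$. In this case no example is mislabeled.

### 4.4 Sample Size in High Dimension

Dense training sets are exponentially large in the dimension. For linear predictors far fewer samples suffice. Let $\mathcal X=\mathbb S^{D-1}$ with $D\ge3$, and put $\ell_\beta(x)=\sqrt D\,\beta\cdot x$.

**Theorem 4.** *Suppose Assumption 1 holds. Let $M\ge D$ independent uniform inputs be labeled by $f^*=\ell_{\beta^*}$, where $|\beta^*|=1$. For every $\beta$ with $|\beta-\beta^*|\le1$, there is a schedule, depending on the sample, such that*
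$$\mathbb E\|f_T-\ell_\beta\|\le C\kappa_1^{-1/2}\Big(\frac DM+\frac1{D^2}\Big)^{1/3}\|f^*\|,$$
*where $C$ is an absolute constant.*

The schedule in Appendix D is explicit. While rotating the error, it attacks the examples whose planned residual is small and about to change sign.

**Remark 3.** Order $D$ samples are necessary. The predictor lies in the span of the $M$ features. By rotation invariance, this span captures on average at most a fraction $M/D$ of $\|\ell_\beta\|^2$.

## 5 Consequences for Adv-NTK and Early Stopping

### 5.1 The Regularization Matrix Does Not Determine the Network

**Corollary 1.** *In the setting of Theorem 2, for every $\epsilon>0$, every sufficiently dense training set admits a schedule with*
$$\inf_{\varpi\in\mathbb R^M}\|f_T-f_\varpi\|\ge(1-\epsilon)\|f^*\|.$$

*Proof.* The last exponential in Eq. (3) is positive definite, so $\langle f_\varpi-f^*,f^*\rangle<0$. Therefore $\|f_\varpi-2f^*\|>\|f^*\|$. But $2f^*\in\mathcal R(f^*)$, so Theorem 2 applies. ∎

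The proof shows that Adv-NTK misses an entire half of the ball. For $\varpi\ge0$, the exponential lies between $0$ and $I$, which gives the smaller bound $\|f_\varpi-f^*/2\|\le\|f^*\|/2$.

It follows that the closed form in Theorem 3 and Corollary 1 of Fu and Wang is false for general schedules. Its proof, in their Appendix D, merges a product of matrix exponentials that need not commute. The formula is correct when $\omega_i(t)=c_i\omega(t)$, which covers constant schedules and schedules shared by all examples. Their long-time conclusion, *AT degeneration*, also remains true. Indeed $\omega_i\ge1$, so on a fixed training set Eq. (1) converges exponentially to the minimum-norm interpolant.

### 5.2 Every Sequence of Classifiers Can Occur

**Corollary 2.** *In the setting of Theorem 2, let $\mu$ be a nonatomic probability measure on $\mathcal X$, and let $c_1,\dots,c_k:\mathcal X\to\{\pm1\}$ be measurable. For every $\epsilon>0$, every sufficiently dense training set admits a schedule and times $t_1<\dots<t_k$ with $\mu(\operatorname{sign}f_{t_j}\ne c_j)\le\epsilon$ for all $j$.*

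The argument is in Appendix C.3, and the margins it produces may be small. In particular, test accuracy can alternate between almost $0$ and almost $1$ any prescribed number of times, with correct labels and a decreasing RKHS error.

## 6 Conclusions

On dense, correctly labeled data, an attack schedule is limited only by contraction of the error and by a sign condition. Much of its power comes from the order of the attacks, which the regularization matrix discards. Theorems 1–3 do not quantify the required density, and our schedules use attack rates that grow as the tolerance shrinks. We do not address the reachable set under a fixed bound on the rates, or under norm-constrained attacks.

## References

- Y. Aharonov and M. Vardi. Meaning of an individual "Feynman path". *Phys. Rev. D*, 1980.
- Y. Cho and L. Saul. Kernel methods for deep learning. *NeurIPS*, 2009.
- M. Day. The spaces $L^p$ with $0<p<1$. *Bull. AMS*, 1940.
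- I. Evron, E. Moroshko, R. Ward, N. Srebro and D. Soudry. How catastrophic can catastrophic forgetting be in linear regression? *COLT*, 2022.
- S. Fu and D. Wang. Theoretical analysis of robust overfitting for wide DNNs: An NTK approach. *ICLR*, 2024.
- R. Gao et al. Convergence of adversarial training in overparametrized neural networks. *NeurIPS*, 2019.
- Y. Hou. Adversarial robustness of NTK neural networks. arXiv:2604.25965, 2026.
- T. Kato. On the adiabatic theorem of quantum mechanics. *J. Phys. Soc. Japan*, 1950.
- A. Madry et al. Towards deep learning models resistant to adversarial attacks. *ICLR*, 2018.
- T. Oikhberg. Products of orthogonal projections. *Proc. AMS*, 1999.
- L. Rice, E. Wong and Z. Kolter. Overfitting in adversarially robust deep learning. *ICML*, 2020.
- A. Rukhovich, A. Podolskiy and I. Piontkovskaya. Commute your domains: Trajectory optimality criterion for multi-domain learning. arXiv:2501.15556, 2025.
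- I. Shumailov et al. Manipulating SGD with data ordering attacks. *NeurIPS*, 2021.
- J. Sweeney. The geometry of sequential learning: Lie-bracket prediction of transfer order. arXiv:2606.24993, 2026.
- P. Zanardi and M. Rasetti. Holonomic quantum computation. *Phys. Lett. A*, 1999.
- R. Zhai, C. Dan, Z. Kolter and P. Ravikumar. Understanding why generalized reweighting does not improve over ERM. *ICLR*, 2023.
- T. Zhang and K. Li. Understanding overfitting in adversarial training via kernel regression. arXiv:2304.06326, 2023.

## A Preliminaries

### A.1 Verifying the Assumptions

Before normalization, the NTK is given by $\Theta^{(1)}=1+\rho$ and
$$\Theta^{(l+1)}=\sigma_W^2\,\Theta^{(l)}\,\mathbb E[\phi'(u)\phi'(u')]+\mathbb E[\phi(u)\phi(u')]+1,$$
where $(u,u')$ are the Gaussian preactivations of layer $l$ (Fu and Wang, Theorem B.1). Suppose there is at least one hidden layer and $\sigma_W,\sigma_b>0$. Suppose also that $\phi$ is Lipschitz, nonnegative, nondecreasing and nonconstant.

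The recursion gives $\kappa>0$. By Hermite expansion, both expectations are power series in the correlation with nonnegative coefficients. Since $\phi$ is not a polynomial, the second series has infinitely many nonzero terms. The first-layer correlation is $a\rho+b$ with $a,b>0$, so all coefficients of $\Theta^{(2)}$ are positive. This persists in later layers because $\mathbb E\phi'(u)>0$. Hence Assumption 1 holds.

If $\phi''$ is bounded, both expectations have bounded derivatives in the covariance. This gives the smooth case.

For ReLU with preactivation angle $\vartheta$, the two expectations are positive multiples of $\pi-\vartheta$ and $\sin\vartheta+(\pi-\vartheta)\cos\vartheta$ (Cho and Saul, 2009). At each layer, $\sin^2(\vartheta/2)$ is an analytic function of the preceding angle. It has a double zero at $0$ and otherwise takes values in $(0,1)$. So every layer's angle is smooth in $\theta\in[0,\pi]$, with positive derivative at $0$. The factors $\pi-\vartheta$ then give the cusp case.

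For the Gaussian CDF, with preactivation variance $q$ and covariance $c$,
$$\mathbb E[\phi(u)\phi(u')]=\tfrac14+\tfrac1{2\pi}\arcsin\tfrac c{1+q},$$
and $\mathbb E[\phi'(u)\phi'(u')]$ is its derivative in $c$. By induction, $\kappa$ has radius of convergence greater than $1$. Functions in its RKHS on the sphere are then analytic, so none vanishes on $\Omega$ except $0$. Thus the features of $\Omega$ span a dense subspace, as used in Remark 2.

### A.2 Technical Lemmas

Call any integrable functions $\bar\omega_i\ge0$ *relaxed weights*, and define their propagator $\bar{\mathcal U}$ by Eq. (2). The evolution between any two times is a contraction. Variation of constants therefore gives, for every absolutely continuous curve $\bar e_t$,
$$\|\bar{\mathcal U}(t)\bar e_0-\bar e_t\|\le\int_0^t\Big\|\partial_s\bar e_s+\sum_i\bar\omega_i(s)Q_{x_i}\bar e_s\Big\|\,ds. \tag{A.1}$$

**Lemma A.1.** *Given relaxed weights on $[0,\bar T]$ and any $T>0$, there is a schedule on $[0,T]$ with $\Xi(T)_{ii}=T+\int\bar\omega_i$ and $\|\mathcal U(sT)-\bar{\mathcal U}(s\bar T)\|\le2MT$ for all $s\in[0,1]$.*

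*Proof.* Rescale time to $[0,T]$, preserving the integrals of the weights. Approximate each weight within $T$ in $L^1$ by a smooth nonnegative function with the same integral. Add $1$ to obtain $\omega_i$, and set $\eta_i=\log\omega_i/(\sigma S)$. The bound follows from Eq. (A.1). ∎

For a finite-dimensional subspace $E$, let $SO(E)$ be the group of rotations of $E$ that fix $E^\perp$. Its Lie algebra $\mathfrak{so}(E)$ is spanned by the operators $a\wedge b$ with $a,b\in E$.

**Lemma A.2.** *Let $G$ be a norm-closed group of orthogonal operators containing $SO(E)$ and $SO(F)$. If $\dim E,\dim F\ge3$ and $E\not\perp F$, then $G\supset SO(E+F)$.*

*Proof.* Let $\mathfrak g$ be the Lie algebra of $G\cap SO(E+F)$. Choose a maximal $W$ with $E\subset W\subset E+F$ and $\mathfrak{so}(W)\subset\mathfrak g$. Suppose $F\not\subset W$.

If $\mathfrak{so}(F)$ preserved $W$, then $W\not\perp F$ would give $W\cap F\neq0$, and irreducibility would give $F\subset W$. So some $B\in\mathfrak{so}(F)$ has a nonzero block $C:W^\perp\to W$.

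For $A\in\mathfrak{so}(W)$, the bracket $[A,B]$ equals $AC-(AC)^*$ modulo $\mathfrak{so}(W)$. Taking further brackets shows that $AC-(AC)^*\in\mathfrak g$ for every $A$ in the associative algebra generated by $\mathfrak{so}(W)$. This algebra is all of $\mathrm{End}(W)$, since $(e_i\wedge e_k)(e_k\wedge e_j)=e_i\otimes e_j$ for three distinct members of an orthonormal basis.

Choose $w_0\in W$ with $n=C^*w_0\ne0$, and take $A=w\otimes w_0$. Then $w\wedge n\in\mathfrak g$ for all $w\in W$. Thus $\mathfrak{so}(W\oplus\mathbb Rn)\subset\mathfrak g$, contradicting maximality. ∎

## B Proof of Theorem 1

### B.1 Proof Skeleton

A *word* is a finite product of projections $P_x$ with $x\in\Omega$. Let $\mathcal S$ be the operator-norm closure of the set of words. It is a semigroup of contractions and is closed under adjoints. It contains $\Pi_{\{z,w\}}=\lim_k(P_zP_w)^k$.

Any fixed word can be approximated in operator norm by the propagator of a schedule, once $h$ is small. Replace each point by a training input within distance $h$. Replace each $P_x$ by $e^{-\lambda Q_x}=P_x+e^{-\lambda}Q_x$ with $\lambda$ large. The result is the propagator of relaxed weights, so Lemma A.1 applies.

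It therefore suffices to show that $A\Pi_Z$ lies in the strong-operator closure of $\mathcal S$. We construct lossless transport in B.2 and compute it around thin loops in B.3. We then obtain rotations in B.4 and contractions in B.5.

### B.2 Lossless Transport

Fix $Z=\{z,w\}$. A *path* is a unit-speed piecewise geodesic $\gamma:[0,\ell]\to\Omega\setminus\{w\}$ with $\gamma(0)=z$. Since $m\ge2$, paths reach every point of $\Omega\setminus\{w\}$. Write
$$\varphi_s=\Phi_{\gamma(s)},\qquad\psi_s=P_w\varphi_s\neq0,\qquad Z_s=\{\gamma(s),w\}.$$

In the smooth case, $x\mapsto\Phi_x$ is $C^1$. To see this, represent it as $\bigoplus_k\sqrt{\kappa_k}\,x^{\otimes k}$. The derivative of the $k$-th term along a unit tangent vector has squared norm $k\kappa_k$, so the differentiated series converges uniformly. In both cases $\Theta$ is Lipschitz.

**Lemma B.1.** *For each path there is a bounded linear map $v\mapsto a_v$ from $H$ to $L^2[0,\ell]$ with the following properties.*

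1. *For $v\in H_Z$, the curve $v_s=v-\int_0^sa_v(r)\psi_r\,dr$ satisfies $v_s\in H_{Z_s}$.*
2. *The map $v\mapsto v_\ell$ is an isometry of $H_Z$ onto $H_{Z_\ell}$. Its extension $\tau_\gamma$ by zero on $H_Z^\perp$ lies in $\mathcal S$.*
3. *Replacing $w$ by a nearby point $w'$ changes the map $v\mapsto a_v$ by $O(\|\Phi_{w'}-\Phi_w\|)$ in operator norm.*

*Proof.* We first show that $Bv=(v\circ\gamma)'$ defines a bounded map $H\to L^2$. This is clear in the smooth case.

In the cusp case, it suffices to treat a geodesic of length at most $\pi$. Let $\Delta_j$ be the increments of $\varphi$ on a uniform partition of mesh $\delta$. Then $\|\Delta_j\|^2\le C\delta$. For $i\ne j$, the product $\langle\Delta_i,\Delta_j\rangle$ is, up to sign, a second difference of $g$, so it is $O(\delta^2)$. The Gram matrix thus has norm $O(\delta)$, and
$$\delta^{-1}\sum_j\langle v,\Delta_j\rangle^2\le C\|v\|^2.$$
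The piecewise linear interpolants of $v\circ\gamma$ converge uniformly, and this inequality bounds their derivatives in $L^2$. Hence $B$ is bounded.

Put $k(s,r)=\langle\psi_s,\psi_r\rangle$, and define $a_v$ by
$$k(s,s)a_v(s)+\int_0^s\partial_sk(s,r)\,a_v(r)\,dr=(BP_wv)(s). \tag{B.1}$$
The diagonal $k(s,s)$ is bounded away from zero and $\partial_sk$ is bounded. So this Volterra equation has a bounded solution operator on $L^2$. It says exactly that $\partial_s\langle v_s,\psi_s\rangle=0$. Also $v_s\perp\Phi_w$, which proves (1).

Replacing $w$ by $w'$ changes $P_w$ and $\psi_s$ by $O(\|\Phi_{w'}-\Phi_w\|)$. Since $\partial_sk(\cdot,r)=B\psi_r$, the integral operator in Eq. (B.1) changes by the same order in Hilbert–Schmidt norm. This proves (3).

For (2), note that $\partial_s\|v_s\|^2=-2a_v(s)\langle\psi_s,v_s\rangle=0$. For $s<t$,
$$\Pi_{Z_t}v_s-v_t=\int_s^ta_v(r)\,\Pi_{Z_t}(\psi_r-\psi_t)\,dr.$$
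Telescope over a partition $0=s_0<\dots<s_N=\ell$ of mesh $\delta$. This gives
$$\|\Pi_{Z_{s_N}}\cdots\Pi_{Z_{s_0}}v-v_\ell\|\le\|a_v\|_{L^1}\sup_{|r-t|\le\delta}\|\psi_r-\psi_t\|.$$
So the products converge to $\tau_\gamma$ in operator norm. Reversing them shows that $\tau_\gamma^*$ is the transport along the reversed path. It is isometric on $H_{Z_\ell}$, so $\tau_\gamma$ is onto. ∎

### B.3 Holonomy of a Thin Loop

We now move $w$ to a nearby point $w'$, move $z$ along $\gamma$, return $w'$ to $w$, and retrace $\gamma$. Put
$$p=\Phi_{w'}-\Phi_w,\qquad\delta=\|p\|,\qquad n=p/\delta.$$
Define a skew operator $K_{\gamma,n}$ on $H_Z$ by
$$\langle u,K_{\gamma,n}v\rangle=\int_0^\ell\Theta(\gamma(s),w)\big(\langle n,u_s\rangle a_v(s)-a_u(s)\langle n,v_s\rangle\big)\,ds. \tag{B.2}$$

**Lemma B.2.** *For a fixed path and a fixed $t\in\mathbb R$, the operator-norm distance from $e^{tK_{\gamma,n}}\Pi_Z$ to $\mathcal S$ tends to $0$ as $w'\to w$.*

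*Proof.* Primes denote objects built with $w'$. Let $L=\tau_\gamma^*\tau'_\gamma\Pi_Z\in\mathcal S$. Take unit vectors $u,v\in H_Z$. Let $v'_s$ be the primed transport of $\Pi_{Z'}v$, where $Z'=\{z,w'\}$, and let $a'$ be its coefficient. Then $\langle u,Lv\rangle=\langle u_\ell,v'_\ell\rangle$.

We have $\|\Pi_{Z'}-\Pi_Z\|=O(\delta)$. By Lemma B.1, $a'=a_v+O(\delta)$ in $L^2$ and $v'_s=v_s+O(\delta)$ uniformly. At $s=0$,
$$\langle u,v'_0\rangle=\langle u,v\rangle-\langle(I-\Pi_{Z'})u,(I-\Pi_{Z'})v\rangle=\langle u,v\rangle+O(\delta^2).$$
The function $u_s$ vanishes at $\gamma(s)$ and $w$, while $v'_s$ vanishes at $\gamma(s)$ and $w'$. Therefore
$$\begin{aligned}\partial_s\langle u_s,v'_s\rangle&=-a_u\langle\psi_s,v'_s\rangle-a'\langle u_s,\psi'_s\rangle\\&=-a_u\,\Theta(\gamma(s),w)\langle p,v'_s\rangle+a'\,\Theta(\gamma(s),w')\langle p,u_s\rangle.\end{aligned}$$
Integrating gives $L=I+\delta K_{\gamma,n}+O(\delta^2)$ on $H_Z$, in operator norm. Since $K_{\gamma,n}$ is uniformly bounded, $L^{\lfloor t/\delta\rfloor}=e^{tK_{\gamma,n}}+O(\delta)$ for $t>0$. Adjoints handle $t<0$. ∎

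### B.4 Generating Rotations

Let $G_Z$ be the set of orthogonal operators $O$ on $H_Z$ with $O\Pi_Z\in\mathcal S$. It is a norm-closed group.

**Lemma B.3.** *There is a directed family of finite-dimensional subspaces $W\subset H_Z$, with dense union, such that $SO(W)\subset G_Z$ for each of them.*

*Proof.* If $a_v=0$ along every path, then $v_s=v$. So $v$ vanishes on $\Omega\setminus\{w\}$, and $v=0$. To prove density, it thus suffices to show that a vector orthogonal to the family has $a_v=0$ along every path.

**Smooth case.** Differentiating $\langle v_s,\varphi_s\rangle=0$ gives
$$a_v(s)=\langle v_s,\dot\varphi_s\rangle/\|\psi_s\|^2. \tag{B.3}$$
Let $E_z=\Pi_Z\,d\Phi(T_z\mathbb S^m)$, and define $E_w$ in the same way. Polynomials take arbitrary values and tangential gradients at two points. Hence $E_Z:=E_z+E_w$ has dimension $2m\ge4$.

As $w'\to w$ along a geodesic, $n$ converges to a unit vector $n_0\in d\Phi(T_w\mathbb S^m)$, which we may choose freely. Lemma B.2 gives $e^{tK_{\gamma,n_0}}\in G_Z$ for all $t$. Now let $\gamma$ be a geodesic of length $\ell\to0$. By Eqs. (B.2) and (B.3),
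$$\frac{K_{\gamma,n_0}}\ell\longrightarrow\frac{\Theta(z,w)}{\|\psi_0\|^2}\,(\Pi_Zn_0)\wedge(\Pi_Z\dot\varphi_0)$$
in operator norm. So the Lie algebra of $G_Z\cap SO(E_Z)$ contains $E_z\wedge E_w$. For $a,a'\in E_z$ and $b\in E_w$,
$$[a\wedge b,\,a'\wedge b]\equiv\|b\|^2\,a'\wedge a\pmod{E_z\wedge E_w}.$$
The same identity holds with $z$ and $w$ exchanged. Hence $SO(E_Z)\subset G_Z$.

Apply this at each pair $Z_s$ and conjugate by transport. We obtain $SO(F_s)\subset G_Z$ for $F_s=\tau_{\gamma|[0,s]}^*E_{Z_s}$. Consider all finite-dimensional $W\supset E_Z$ with $SO(W)\subset G_Z$. Lemma A.2 shows that they form a directed family.

The spaces $F_s$ vary continuously. So each is joined to $F_0=E_Z$ by a finite chain in which consecutive spaces are not orthogonal. By Lemma A.2 again, each $F_s$ lies in a member of the family. Finally, if $v$ is orthogonal to all $F_s$, then $a_v=0$ by Eq. (B.3).

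**Cusp case.** Here $\delta^2$ is comparable to the distance from $w$ to $w'$. Since $\Theta$ is Lipschitz, $\sup_x|n(x)|=O(\delta)$. Thus the unit vectors $n$ tend weakly to zero. Also $\langle n,\psi_s\rangle=O(\delta)$, so $\langle n,v_s\rangle=\langle n,v\rangle+O(\delta\|v\|)$.

Define $b_\gamma\in H_Z$ by
$$\langle b_\gamma,v\rangle=\int_0^\ell\Theta(\gamma(s),w)\,a_v(s)\,ds.$$
Then Eq. (B.2) gives $K_{\gamma,n}=(\Pi_Zn)\wedge b_\gamma+O(\delta)$.

Let $W$ be spanned by finitely many vectors $b_{\gamma_j}$. Let $\tilde n$ be the normalized projection of $n$ onto $H_Z\cap W^\perp$. This space has finite codimension, so weak convergence gives $\|\tilde n-n\|\to0$. By Lemma B.2, each $\exp(t\,\tilde n\wedge b_{\gamma_j})\Pi_Z$ is at distance $o(1)$ from $\mathcal S$.

The operators $\tilde n\wedge b_{\gamma_j}$ generate the Lie algebra $\mathfrak{so}(W\oplus\mathbb R\tilde n)$. Hence any $O\in SO(W)$ is a finite product of their exponentials. The number of factors and their parameters can be chosen independently of $\tilde n$, because the spaces $W\oplus\mathbb R\tilde n$ are identified by isometries that fix $W$. Letting $w'\to w$ gives $O\in G_Z$.

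These spaces $W$ form a directed family. Suppose $v$ is orthogonal to every $b_\gamma$. Applying this to all initial segments of a path gives $\Theta(\gamma(s),w)a_v(s)=0$ almost everywhere. Since $\Theta>0$, we get $a_v=0$. ∎

### B.5 From Rotations to Contractions

*Proof of Theorem 1.* The strong closure $\overline{\mathcal S}$ is a semigroup, since multiplication of contractions is strongly continuous.

Any two orthonormal $k$-frames in $H_Z$ can be approximated by orthonormal frames in one space $W$ from Lemma B.3, with $\dim W>k$. The group $SO(W)$ acts transitively on such frames. So $O\Pi_Z\in\overline{\mathcal S}$ for every orthogonal operator $O$ on $H_Z$.

For $x\notin Z$ we have
$$\Pi_ZP_x\Pi_Z=\Pi_Z-q\otimes q,\qquad q=\Pi_Z\Phi_x\ne0,$$
and $q\to0$ as $x\to z$. Conjugating by orthogonal maps, taking powers and passing to limits gives $\Pi_Z-c\,v\otimes v\in\overline{\mathcal S}$ for every unit $v\in H_Z$ and every $c\in[0,1]$.

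By the singular value decomposition, a contraction of $H_Z$ agrees on any given finite-dimensional subspace with a product of these maps and one orthogonal map. This proves the claim for $Z'=Z$.

For general $Z'$, move the anchors one at a time. Lemma B.1 gives $\tau\in\mathcal S$ mapping $H_Z$ isometrically onto $H_{Z'}$. Then $A\Pi_Z=\tau(\tau^*A)\Pi_Z\in\overline{\mathcal S}$. ∎

## C Proofs of Theorems 2 and 3 and Corollary 2

**Lemma C.1.** *Suppose $v,v'\in H$ each have a zero in $\mathcal X$, and $\|v'\|\le\|v\|$. Then words map $v$ arbitrarily close to $v'$.*

*Proof.* If both functions have two zeros in $\Omega$, apply Appendix B.5 to a rank-one contraction. We reduce to this case by approximating each function by one with the same norm.

A function taking both signs has two zeros in $\Omega$, because $\Omega$ minus a point is connected. If $v\ge0$, $v\ne0$ and $v(z)=0$, then $v-s\Phi_z$ takes both signs for small $s>0$. Rescale it to norm $\|v\|$. The case $v\le0$ is symmetric. ∎

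### C.1 Proof of Theorem 2

**Part 1.** We have $\partial_t\|e_t\|^2=-2\sum_i\omega_ie_t(x_i)^2\le0$.

Suppose $e_t>0$ on $\mathcal X$. Let $t_0<t$ be the last earlier time with $\min_{\mathcal X}e_{t_0}\le0$. On $(t_0,t]$ all residuals are positive. Since $\Theta>0$, the error decreases pointwise on that interval. So $e_{t_0}\ge e_t>0$, a contradiction. The same argument excludes $e_t<0$. As $\mathcal X$ is connected, $e_t$ has a zero.

**Part 2.** Take distinct $z_1,z_2\in\Omega$. Let $u_j$ be the multiple of $1-x\cdot z_j$ with positive coefficient and norm $\|f^*\|$. Each $u_j$ has a zero, and $c:=\min_x\max_j|u_j(x)|>0$.

By Lemma C.1, one word takes $e_0=-f^*$ successively as close as we like to
$$u_1,\ -u_1,\ u_2,\ -u_2,\ g_1-f^*,\ \dots,\ g_k-f^*.$$
Let $N$ be its length. As in B.1, on any $h$-dense training set we replace it by $N$ stages, each giving one example unit weight for time $\lambda$. We can fix $N$, $\lambda$ and $h$, independently of the training set, so that all these visits have error below $\min(c,\epsilon/2)$.

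During the first four visits, the residual at every training input changes sign. So for each $i$ there is a moment when $e(x_i)=0$. At that moment, insert a stage in which only the $i$-th example has weight. This stage leaves the error unchanged, whatever its length.

Put $\xi_0=N\lambda+1$, and choose $T\le1$ with $2MT\|f^*\|\le\epsilon/2$. Choose the inserted lengths so that the total weight of the $i$-th example is $\xi_i-T$. Lemma A.1 then gives the required schedule. ∎

### C.2 Proof of Theorem 3

Put $\Delta=y_0-f^*(x_0)$. Fitting the exceptional example acts on $e=f-f^*$ by the nonexpansive map
$$J(e)=P_{x_0}e+\Delta\Phi_{x_0}.$$
Choose a pair $Z\not\ni x_0$, and put $q=\Pi_Z\Phi_{x_0}\ne0$.

First apply $\Pi_Z$ to the initial error. Given $e\in H_Z$, use Appendix B.5 to rotate it to $\tilde e\in H_Z$ with $\tilde e\perp q$. Then $\tilde e(x_0)=0$, so
$$\Pi_ZJ(\tilde e)=\tilde e+\Delta q,\qquad\|\tilde e+\Delta q\|^2=\|e\|^2+\Delta^2\|q\|^2.$$
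After finitely many repetitions the norm exceeds $\|g-f^*\|$. Lemma C.1 then takes the error to $g-f^*$.

All these maps are nonexpansive, so approximation errors at most add. As in B.1, relaxed weights achieve error $\epsilon/2$ once $h$ is small, with weight zero on all unused examples. Finally, some polynomial $\hat f$ interpolates all the labels, and $f_T=\hat f-\mathcal U(T)\hat f$. Apply Lemma A.1 with $2MT\|\hat f\|\le\epsilon/2$. ∎

### C.3 Proof of Corollary 2

For nonatomic $\mu$, the space $L^{1/2}(\mu)$ has no nonzero continuous linear functional (Day, 1940). Since $H$ is dense in it, $u\mapsto\langle u,f^*\rangle$ is not bounded by any multiple of the $L^{1/2}$ quasi-norm. So there are $u_n\in H$ with $\langle u_n,f^*\rangle=1$ and $u_n\to0$ in $\mu$-probability.

Choose polynomials $p_j$ close to $c_j$ in probability, and set
$$q_j=p_j+(1-\langle p_j,f^*\rangle)\,u_n$$
with $n$ large. Then $\langle q_j,f^*\rangle=1$, and $c_jq_j>1/2$ outside a set of measure at most $\epsilon$.

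Put $g_j=jsq_j$. As $s\downarrow0$,
$$\|g_j-f^*\|^2=\|f^*\|^2-2js+O(s^2).$$
For small $s$, these distances decrease in $j$ and each $g_j-f^*$ takes both signs. Apply Theorem 2 with tolerance $s/2$, and use $|v(x)|\le\|v\|$. ∎

## D Proof of Theorem 4

Let $\mathcal T\chi=\mathbb E[\chi(x)\Phi_x]$ for uniform $x$. This operator has an eigenvalue $\lambda_k$ on the spherical harmonics of degree $k$, and
$$\|\mathcal T\chi\|^2=\sum_k\lambda_k\|\chi_k\|_{L^2}^2,$$
where $\chi_k$ is the degree-$k$ component of $\chi$. We have $\lambda_1\ge\kappa_1/D$ and $\|f^*\|=\lambda_1^{-1/2}$. The trace of $\mathcal T$ is $1$, and each degree $k\ge3$ has multiplicity at least $D(D-1)(D+4)/6$. Hence $\lambda_k\le6D^{-3}$ for $k\ge3$.

Put $\zeta=D/M+D^{-2}$ and $\delta=(\zeta/2)^{1/3}\le1$. We prescribe a curve of errors and bound its defect, which is the integrand in Eq. (A.1).

**Stage 1: rotation.** Let $c(t)$ be a unit-speed great-circle arc, of length at most $\pi$, from $-\beta^*$ to the direction of $\beta-\beta^*$. Omit this stage if $\beta=\beta^*$. The prescribed error is $X=\ell_{c(t)}$, and its velocity is $Y=\ell_{\dot c(t)}$. Define
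$$\mathcal E=\{|X|\le\delta,\ XY<0\},\qquad\nu=\mathbb E\big[|XY|\mathbf 1_{\mathcal E}\big],\qquad\bar\omega_i(t)=\frac{\mathbf 1_{\mathcal E}(x_i)}{\nu\lambda_1M}.$$

Uniformly in $D\ge3$, the density of $X$ on $[-1,1]$ is bounded above and below by positive constants. On that range, $Y$ is conditionally symmetric given $X$, and $\mathbb E[|Y|\mid X]$ is bounded below. Hence $\nu\ge\delta^2/C$. The function $\chi=X\mathbf 1_{\mathcal E}/\nu$ therefore satisfies
$$\mathbb E[\chi Y]=-1,\qquad0\le\mathbb E[\chi X]\le C\delta,\qquad\mathbb E\chi^2\le C/\delta.$$
It is odd, and by reflection symmetry its degree-one component is $\mathbb E[\chi X]X-Y$.

The defect is $Y+(\lambda_1M)^{-1}\sum_i\chi(x_i)\Phi_{x_i}$. Its mean is
$$\mathbb E[\chi X]\,X+\lambda_1^{-1}\mathcal T\sum_{k\ge3}\chi_k,$$
and its variance in $H$ is at most $\mathbb E\chi^2/(\lambda_1^2M)$. Its expected norm is thus at most
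$$C\delta\|f^*\|+\frac C{\lambda_1}\sqrt{\frac{D^{-3}+M^{-1}}\delta}\le C\|f^*\|\Big(\delta+\sqrt{\frac\zeta{\kappa_1\delta}}\Big)\le C\kappa_1^{-1/2}\zeta^{1/3}\|f^*\|.$$

**Stage 2: shrinking.** Let $c$ be the final direction. Use $\bar\omega_i=1/(\lambda_1M)$ and the prescribed error $e^{-t}\ell_c$. Stop when $e^{-t}=|\beta-\beta^*|$, or when $e^{-t}\le\zeta$ if $\beta=\beta^*$. The defect has mean zero, and its expected norm is at most
$$\frac{e^{-t}}{\lambda_1\sqrt M}\le e^{-t}\sqrt{\zeta/\kappa_1}\,\|f^*\|.$$

Integrating over both stages in Eq. (A.1) gives the stated bound for relaxed weights. Lemma A.1 with $T=\zeta/M$ turns them into a schedule, at an additional cost of at most $2\zeta\|f^*\|$. ∎
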